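# On-Line Optimization of Convex Costs over Integer Allocations: Square-Root Regret Independent of Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the on-line minimization of an unknown convex cost over the integer points of a bounded convex set in $\mathbb R^N$. In each period the system must run at a feasible integer state, and it returns one unbiased observation of its cost, with values in $[0,1]$. We construct a policy whose expected regret over $T$ periods is at most $(C\log 2N)^{3N/2}\sqrt T\log T$, where $C$ is an absolute constant. The bound does not depend on the size or shape of the feasible set, and the cost may change arbitrarily between periods. The main step is a geometric theorem: the positivity of a convex function at all feasible integer states can be certified from its values at $(C\log 2N)^{3N}$ of them, even with relative errors of $1/8$. For long horizons, regret of order $2^{N/2}\sqrt{T/N}$ is unavoidable already under a single capacity constraint. These results concern regret and numbers of observations; the policy is not claimed to be computationally efficient.

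## 1 Introduction

Many resource allocation problems ask for an integer vector $r$, the *state*, that minimizes an expected cost over a feasible set $A_d\subset\mathbb Z^N$. When $K$ identical resources are shared by $N$ users,

$$A_d=\Big\{r\in\mathbb Z_+^N:\ \sum_{i=1}^N r_i=K\Big\}. \tag{1}$$

Writing $L_d(r,\omega)$ for the cost along a sample path $\omega$, the problem is

$$\min_{r\in A_d}J_d(r),\qquad J_d(r)=E[L_d(r,\omega)]. \tag{2}$$

In the *on-line* version, $J_d$ can be learned only by running the system. Every state that is tried must then be integer and feasible, and its cost is actually paid.

Gokbayrak and Cassandras [1] approached (2) through a continuous surrogate. They interpolate the cost between the floor and ceiling neighbors of a real vector, take gradient steps on the interpolant, and run the system at a feasible neighbor. Their aim was to move many resources at once, so that a large capacity need not mean slow progress. Their method requires every point of $A_c=\operatorname{conv}A_d$ to be a mixture of its feasible neighbors, which already fails for $\{r\in\mathbb Z_+^2:r_1+2r_2\le2\}$. Their convergence proof also requires each partial derivative to change sign at the optimum, which convexity does not imply. They left open how far such an on-line approach can reach.

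Interpolation between neighbors recovers a convex function for the integrally convex costs of Favati and Tardella [2]. Quantitative results under noise have concentrated on two subclasses, described in [3]. For $L^\natural$-convex costs, Lim [4] analyzed stochastic approximation, and Zhang, Zheng and Lavaei [5] obtained simulation bounds polynomial in $N$. For stationary $M^\natural$-convex costs, Oki and Sakaue [6] obtained regret $O(KN^{1/3}T^{2/3})$.

General convex costs have been treated under stronger forms of access. With exact comparisons of integer points, they can be minimized in polynomial time in fixed dimension [7]; see also [8]. The sample complexity of integer stochastic programs is studied in [9], where a sample is an entire cost function. If the system can run at *real* states, then one noisy value per period suffices for regret $\sqrt T$, up to logarithms and a polynomial in $N$ [10]–[13].

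The continuous results do not carry over by rounding. On a box of side $K$, rounding can cost order $1/K$ in every period. Treating the states as unrelated alternatives instead gives regret of order $K^{N/2}\sqrt T$. At the worst value of $K$, both amount to $T^{(N+1)/(N+2)}$, the rate for Lipschitz costs with no convexity at all.

This leads to the following question. Does ordinary convexity allow a controller confined to feasible integer states to learn at the $\sqrt T$ rate, *however large the capacities are*?

We show that it does. Let $A_d$ be the set of integer points of any bounded convex set. Let the costs be convex with values in $[0,1]$, and let the observations be unbiased and lie in $[0,1]$. Theorem 6.1 gives a policy with expected regret at most

$$(C\log 2N)^{3N/2}\,\sqrt{T}\,\log T. \tag{3}$$

No separability, smoothness, exchange property or stationarity is needed. We know of no earlier $\sqrt T$ bound that is uniform over these problems, even for $N=2$. The dimension factor in (3) is $2^{O(N\log\log N)}$, and Theorem 7.1 shows that a factor of order $2^{N/2}/\sqrt N$ is necessary.

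The new ingredient is Theorem 4.1, which replaces the fixed neighborhoods of [1] by *test sets* adapted to the cost. It is a lattice counterpart of the exploratory distributions of Bubeck and Eldan [12]. Its proof combines a cone argument in the tradition of Nemirovski and Yudin [14] with the branching idea of Lenstra [15], in the subspace form developed in [16]–[18]. The passage from test sets to a policy follows the information-theoretic method of [19]–[21].

Section 2 states the model and outlines the approach. Section 3 gives two lemmas on integer points in convex bodies. Section 4 constructs the test sets, and Section 5 reduces the number of candidate optima. The algorithm and its analysis are in Section 6, and lower bounds are in Section 7.

## 2 Model and basic approach

Logarithms are natural unless marked otherwise. A function on $A_d$ is called *convex* if it is the restriction of a real convex function on $A_c=\operatorname{conv}A_d$. We write $\mathcal C$ for the set of convex functions $A_d\to[0,1]$.

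In period $t=1,\dots,T$ the environment selects an expected cost $J_t$. It may use the entire past, but not the controller's current randomization. The controller knows $A_d$, selects $r_t\in A_d$, and observes one number $L_t$. We assume the following.

**(C1)** $A_d$ is finite and nonempty, and $A_d=A_c\cap\mathbb Z^N$.

**(C2)** $J_t\in\mathcal C$ for every $t$.

**(C3)** $L_t\in[0,1]$, and its conditional mean given the past, $J_t$ and $r_t$ is $J_t(r_t)$.

Condition (C1) holds for every bounded, integer-feasible system of linear or convex constraints. For finite sets it is implied by the neighbor condition of [1]. Problem (2) is the case $J_t\equiv J_d$.

For a fixed sequence $u=(u_1,\dots,u_T)$ of feasible states, the regret is

$$R_T(u)=E\sum_{t=1}^T\big[J_t(r_t)-J_t(u_t)\big].$$

Neighbor interpolation can fail under these assumptions.

**Example:** Take (1) with $N=3$ and $K$ divisible by 4, and let $J(r)=|r_1-3r_2|-r_2$. This convex cost has range $[-K/4,2K]$, and its minimum is at $(3K/4,K/4,0)$. Real states $\rho$ close to $(0,0,K)$ have their feasible neighbors among $(0,0,K)$, $(1,0,K-1)$ and $(0,1,K-1)$, whose costs are $0$, $1$ and $2$. The surrogate of [1] therefore equals $\rho_1+2\rho_2$ there. It has a strict local minimum whose excess cost is one ninth of the entire range.

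Our scheme rests on three operations.

1. For any convex forecast of the cost, we find a small set of feasible states that exposes every convex cost with a significantly better minimum. The more expensive a state in this set is, the larger the discrepancy to be detected there.
2. We replace the possible optima by a subset whose cardinality does not depend on the capacities.
3. We maintain weights on this subset and choose states so that the regret in each period is paid for by the information gained.

## 3 From continuous sets to discrete states

A *convex body* $X\subset\mathbb R^n$ is a compact convex set with nonempty interior. Its *covering radius* $\mu(X)$ is the least $\beta$ such that every translate of $\beta X$ contains an integer point. Define also

$$\nu(X)=\max_{1\le k\le n}\ \max_{\pi}\ \operatorname{vol}_k(\pi X)^{-1/k}, \tag{4}$$

where $\pi$ ranges over the integer $k\times n$ matrices with $\pi\mathbb Z^n=\mathbb Z^k$. This is the volumetric lower bound on $\mu$ of Kannan and Lovász [16]. It is invariant under translation, does not increase when $X$ is enlarged, and satisfies $\nu(aX)=\nu(X)/a$ for $a>0$.

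We use two published results.

**Theorem 3.1 (Reis and Rothvoss [18])** *There is an absolute constant $C_0$ such that $\mu(X)\le C_0\log^3(2n)\,\nu(X)$ for every convex body $X\subset\mathbb R^n$.*

From now on, $\kappa=\max\{1,C_0\log^3(2N)\}$, so that $\mu\le\kappa\nu$ in all dimensions $n\le N$.

The second result is the pair of inequalities

$$2^n\operatorname{vol}(X)\le\operatorname{vol}(X-X)\le4^n\operatorname{vol}(X). \tag{5}$$

The first follows from the Brunn–Minkowski inequality, and the second is due to Rogers and Shephard [22].

The next two lemmas are complementary. If the lattice is fine relative to $X$, then a few integer points meet all nearby small copies of $X$. If it is coarse, then the nearby integer points lie in a few subspaces.

**Lemma 3.1** *Let $X\subset\mathbb R^n$ be a convex body, let $\mu(X)\le\beta\le1$, and let $a\ge1$. There is a set $H\subset\mathbb Z^n$ with $|H|\le(20a/\beta)^n$ that meets $y+2\beta X$ for every $y\in a(X-X)$.*

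**Proof.** The function $x\mapsto\operatorname{vol}(X\cap(x-X))$ is supported on $2X$ and has integral $\operatorname{vol}(X)^2$. Hence $X$ contains a convex body $c+D$ with $D=-D$ and $\operatorname{vol}(D)\ge2^{-n}\operatorname{vol}(X)$. Note that $2D\subset X-X$.

Choose a maximal family of points $y_i\in a(X-X)$ such that the sets $y_i+\frac\beta2D$ are disjoint. These sets lie in $(a+\frac14)(X-X)$. By (5), their number is at most

$$\frac{(a+1/4)^n4^n}{(\beta/2)^n2^{-n}}\le(20a/\beta)^n.$$

For each $i$, select an integer point $z_i\in y_i+\beta c+\beta X$, and let $H$ consist of these points.

If $y\in a(X-X)$, maximality gives an $i$ with $y_i\in y+\beta D$. Then $y_i+\beta c\in y+\beta X$, so $z_i\in y+2\beta X$. ■

**Lemma 3.2** *Let $X\subset\mathbb R^n$ be a convex body, with $n\le N$, and let $a>0$. For some $k\in\{1,\dots,n\}$, the integer points of $a(X-X)$ lie in at most*

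$$\big(4a/\nu(X)+4\kappa\big)^k$$

*affine subspaces of dimension $n-k$.*

**Proof.** We use the counting argument of [17]. Let $k$ and $\pi$ attain (4), and write $\mu=\mu(X)$ and $\nu=\nu(X)$.

The integer translates of $\mu\pi X$ cover $\mathbb R^k$. Thus $\mu\pi X$ contains a measurable fundamental domain $\Phi$ of $\mathbb Z^k$, which has volume 1. As $y$ ranges over $\mathbb Z^k\cap a(\pi X-\pi X)$, the sets $y+\Phi$ are disjoint and lie in one translate of $(a+\mu)(\pi X-\pi X)$. By (5), the number of such $y$ is at most

$$(a+\mu)^k4^k\nu^{-k}\le(4a/\nu+4\kappa)^k.$$

The required subspaces are the fibers $\pi^{-1}(y)$. ■

We will apply these lemmas by induction on $n=\dim A_c$. An affine change of coordinates identifies the integer points of the affine hull of $A_d$ with $\mathbb Z^n$, and any chosen feasible state with the origin. In these coordinates $A_c$ is a convex body.

A *slice* is a nonempty intersection of $A_d$ with an affine subspace. Every slice satisfies (C1), and a convex function remains convex when restricted to a slice.

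## 4 Surrogate cost functions and their test sets

For a convex function $F$ on $A_d$, define its surrogate on $A_c$ by

$$F_c(\rho)=\min\Big\{\sum_{r\in A_d}\alpha_rF(r):\ \alpha\ge0,\ \sum_r\alpha_r=1,\ \sum_r\alpha_rr=\rho\Big\}. \tag{6}$$

In contrast to [1], the mixture may use any feasible states. The function $F_c$ is convex and piecewise linear. It agrees with $F$ on $A_d$, and the two functions have the same minimum.

**Definition 1** *Let $F:A_d\to(0,\infty)$ be convex. A set $Z\subset A_d$ is a **test set** for $F$ if every convex $g:A_d\to\mathbb R$ satisfying*

$$|g(z)-F(z)|\le\tfrac18F(z)\qquad\text{for all }z\in Z \tag{7}$$

*is strictly positive on all of $A_d$.*

**Theorem 4.1** *Assume (C1), and let $n=\dim A_c$. Every positive convex function on $A_d$ has a test set with at most $(2000\kappa)^n$ elements.*

**Proof.** We use induction on $n$. For $n=0$, take $Z=A_d$. For $n\ge1$, use the coordinates of Section 3, with the origin at a minimizer of $F$. Put

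$$s_0=F(0)>0,\qquad \nu_0=\frac1{16\kappa}.$$

Suppose first that $\nu(A_c)\ge\nu_0$. Since $A_c\subset A_c-A_c$, Lemma 3.2 covers $A_d$ by at most $(68\kappa)^k$ slices of dimension at most $n-k$, for some $k\ge1$. The union of their test sets is a test set of the required size. We may therefore assume that $\nu(A_c)<\nu_0$.

*Step 1. Choose a level set.* For $s>s_0$, let $P_s=\{\rho\in A_c:F_c(\rho)\le s\}$. By convexity,

$$\frac{s'-s_0}{s-s_0}\,P_s\subset P_{s'}\subset P_s\qquad(s_0<s'<s).$$

Also, $P_s=A_c$ for large $s$. Consequently each $P_s$ is a convex body, and $\nu(P_s)$ is continuous in $s$. We select $s$ in one of two ways.

- **Case A.** If $\nu(P_{3s_0/2})\le\nu_0$, take $s=3s_0/2$.
- **Case B.** Otherwise, take $s>3s_0/2$ with $\nu(P_s)=\nu_0$.

Write $P=P_s$. In both cases $\nu(P)\le\nu_0$, so $\mu(P)\le1/16$. Let $\|\cdot\|$ be the norm with unit ball $P-P$. This ball contains $P$, because $0\in P$.

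*Step 2. Approximate the level set by feasible states.* Apply Lemma 3.1 to $P$ with $\beta=1/16$ and $a=1$, and keep only the resulting points that lie in $P$. We obtain a set $Z_1\subset P\cap A_d$, with $|Z_1|\le320^n$, that meets $\frac78x+\frac18P$ for every $x\in P$. Put $Q=\operatorname{conv}Z_1$.

Consider a linear functional whose range on $P$ is $[b_-,b_+]$. Taking $x$ at the two extremes shows that $Z_1$ contains points whose values are within $(b_+-b_-)/8$ of $b_-$ and of $b_+$. Thus the width of $Q$ in every direction is at least three quarters of the width of $P$. In particular, $Q$ is a convex body and

$$P-P\subset2(Q-Q). \tag{8}$$

For every projection $\pi$ in (4), relations (5) and (8) give

$$\operatorname{vol}_k(\pi Q)\ge4^{-k}\operatorname{vol}_k(\pi Q-\pi Q)\ge8^{-k}\operatorname{vol}_k(\pi P-\pi P)\ge4^{-k}\operatorname{vol}_k(\pi P).$$

Hence $\nu(Q)\le4\nu_0$, and Theorem 3.1 yields $\mu(Q)\le1/4$.

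*Step 3. Assemble the test set.* Apply Lemma 3.1 to $Q$ with $\beta=1/4$ and $a=8$. By (8), the resulting set $H$ satisfies

$$H\cap\big(y+\tfrac12Q\big)\ne\emptyset\qquad\text{whenever }\|y\|\le4. \tag{9}$$

Let $Z_2=H\cap A_d$, so that $|Z_2|\le640^n$.

In Case A, let $Z_3=\emptyset$. In Case B, Lemma 3.2 with $X=P$ and $a=6$ covers the feasible states of norm at most 6 by at most $(388\kappa)^k$ slices of dimension at most $n-k$. Let $Z_3$ be the union of test sets for the restrictions of $F$ to these slices.

Put $Z=Z_1\cup Z_2\cup Z_3$. By induction, and since $k\ge1$,

$$\frac{|Z|}{(2000\kappa)^n}\le\frac{320+640+388}{2000}<1.$$

*Step 4. Verify the test.* Let $g$ satisfy (7), and extend it convexly to $A_c$. Since $Z_1\subset P$,

$$g\le\tfrac98s\quad\text{on }Q. \tag{10}$$

Suppose that $g(\theta)\le0$ for some $\theta\in A_d$. In Case B, the test sets in $Z_3$ exclude $\|\theta\|\le6$. So either $\|\theta\|>6$, or we are in Case A with $\|\theta\|\le6$. Set $\lambda=3/\|\theta\|$ in the first situation and $\lambda=1/2$ in the second.

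Fix $x\in Q$, and let $y=\lambda\theta+(\frac12-\lambda)x$. Then $\lambda\le\frac12$ and $\|y\|\le4$. By (9), there is a point

$$z\in H\cap\big(y+\tfrac12Q\big)\subset\lambda\theta+(1-\lambda)Q\subset A_c.$$

By (C1), $z$ is feasible, and therefore $z\in Z_2$. Convexity and (10) give

$$g(z)\le\tfrac98(1-\lambda)s. \tag{11}$$

If $\|\theta\|>6$, then $\|z\|\ge3-1=2$. For $\frac12<\tau\le1$, the point $\tau z\in A_c$ is thus outside $P$, and

$$s<F_c(\tau z)\le\tau F(z)+(1-\tau)s_0.$$

Letting $\tau\downarrow\frac12$ gives $F(z)\ge2s-s_0\ge\frac43s$. Now (7) yields $g(z)\ge\frac76s>\frac98s$, contradicting (11).

In the remaining situation, $s=\frac32s_0$ and $\lambda=\frac12$. Then (11) gives $g(z)\le\frac{27}{32}s_0$, whereas (7) gives $g(z)\ge\frac78F(z)\ge\frac{28}{32}s_0$. This is again a contradiction. ■

The tolerance in (7) is relative to the cost. This is what will allow expensive states to be visited rarely. The exponential size of a test set cannot be avoided.

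**Example:** Let $A_d=\{-1,0,1\}^N$ and $F(r)=2^{\|r\|_1}$, and fix $\theta\in A_d$. For each $z\ne\theta$, put $k=\|z\|_1$. Choose $\sigma\in\{-1,1\}^N$ with $\sigma_i=z_i$ where $z_i\ne0$, and $\sigma_i\theta_i=-|\theta_i|$ elsewhere. The affine function $2^k(1+\sigma\cdot x-k)$ is at most $F$ on $A_d$, equals $F$ at $z$, and is nonpositive at $\theta$. The maximum of these functions and 0 is convex, vanishes at $\theta$, and agrees with $F$ at every other state. Every test set must therefore contain all $3^N$ states.

## 5 Recovery of nearly optimal discrete states

Keeping a weight for every feasible state would introduce $\log|A_d|$ into the regret. The following lemma removes this last dependence on capacity.

**Lemma 5.1** *Assume (C1), let $n=\dim A_c$, and let $0<\delta\le1$. There is a set $\Theta\subset A_d$ with $|\Theta|\le(40\kappa/\delta)^n$ that meets $(1-\delta)u+\delta A_c$ for every $u\in A_d$. In particular, for each $u\in A_d$ there is a $\theta\in\Theta$ such that*

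$$J(\theta)\le J(u)+\delta\qquad\text{for all }J\in\mathcal C. \tag{12}$$

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Place the origin in $A_d$.

If $\nu(A_c)\le\delta/(2\kappa)$, apply Lemma 3.1 to $A_c$ with $\beta=\delta/2$ and $a=1$. Since $(1-\delta)u\in A_c-A_c$, the feasible points of the resulting set have the required property. There are at most $(40/\delta)^n$ of them.

Otherwise, Lemma 3.2 covers $A_d$ by at most $(12\kappa/\delta)^k$ slices of dimension at most $n-k$. The convex hull of each slice lies in $A_c$, so the union of the sets given by induction suffices.

Finally, write $\theta=(1-\delta)u+\delta\rho$ with $\rho\in A_c$. The surrogate (6) of $J$ takes values in $[0,1]$, so convexity gives (12). ■

## 6 Optimization algorithm

Fix a horizon $T\ge2$ and an integer $S\ge1$. We will compete with sequences of states made up of at most $S$ constant stretches. Let $\Theta$ be given by Lemma 5.1 with $\delta=1/T$, and put

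$$M=(2000\kappa)^N,\qquad\varepsilon=\sqrt{MS/T},\qquad\gamma=128M/\varepsilon,\qquad v=\varepsilon\,(2+\log_2T).$$

If $\varepsilon>1$, every policy has regret at most $T\le\sqrt{MST}$. We therefore assume that $\varepsilon\le1$.

Let $q$ be a positive probability vector on $\Theta$. A *plan* consists of a positive probability vector $p$ on $A_d$ and, for each $r\in A_d$ and $y\in\{0,1\}$, a positive probability vector $q^{r,y}$ on $\Theta$. Define

$$h_{J,\theta}=\sum_rp(r)\left[J(r)-J(\theta)-\gamma J(r)\log\frac{q^{r,1}(\theta)}{q(\theta)}-\gamma(1-J(r))\log\frac{q^{r,0}(\theta)}{q(\theta)}\right]. \tag{13}$$

The plan is *admissible at $q$* if $h_{J,\theta}\le v$ for all $J\in\mathcal C$ and $\theta\in\Theta$. Choosing the exploration and the update together in this way is an idea of [20], [21]. The mixing in step 4 below is from [23].

- Initialize $q_1$ to be uniform on $\Theta$.
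- For $t=1,\dots,T$:
  1. Select, by a fixed rule, a plan admissible at $q_t$ [Lemma 6.2].
  2. Draw $r_t$ from $p$, run the system at $r_t$, and observe $L_t$.
  3. Draw $Y_t\in\{0,1\}$ with mean $L_t$, and set $q_t^+=q^{r_t,Y_t}$.
  4. Set $q_{t+1}=(1-1/T)\,q_t^++q_1/T$.

### 6.1 Convergence analysis

We first use the test sets to balance cost against information.

**Lemma 6.1** *Let $(\theta,G)$ be a finitely supported random element of $A_d\times\mathcal C$, and let $\bar G=E[G]$. There is a probability vector $p$ on $A_d$ such that*

$$\sum_rp(r)\Big[\bar G(r)-E\,G(\theta)-2\gamma\,E\big(G(r)-\bar G(r)\big)^2\Big]<v. \tag{14}$$

**Proof.** Let $r^0$ minimize $\bar G$, and put $m=\bar G(r^0)$. Let $\varepsilon_j=2^j\varepsilon$, $j=0,\dots,\ell-1$, be all the numbers of this form that do not exceed 1. Since $\varepsilon\ge1/T$, we have $\ell\le1+\log_2T$.

The function $F_j=\bar G-m+\varepsilon_j$ is convex and at least $\varepsilon_j$. By Theorem 4.1 it has a test set $Z_j$ with $|Z_j|\le M$. For each $j$ and each $z\in Z_j$, place on $z$ the mass

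$$w_{j,z}=\frac{64\,\varepsilon_j}{\gamma F_j(z)^2}.$$

The total mass is at most $\sum_j64M/(\gamma\varepsilon_j)\le128M/(\gamma\varepsilon)=1$. Place the remainder on $r^0$, and call the result $p$. Then

$$\sum_rp(r)\big(\bar G(r)-m\big)\le\sum_{j,z}w_{j,z}F_j(z)\le\frac{64M\ell}{\gamma}=\frac{\ell\varepsilon}2. \tag{15}$$

Fix a realization of $(\theta,G)$, and let $d=m-G(\theta)\le1$. We claim that

$$d-2\gamma\sum_rp(r)\big(G(r)-\bar G(r)\big)^2\le\varepsilon. \tag{16}$$

This is clear if $d<\varepsilon$. Otherwise, choose $j$ with $\varepsilon_j\le d<2\varepsilon_j$. The convex function $g=G-m+\varepsilon_j$ is nonpositive at $\theta$. By Definition 1, some $z\in Z_j$ satisfies

$$|G(z)-\bar G(z)|=|g(z)-F_j(z)|>F_j(z)/8.$$

The term subtracted in (16) is then at least $2\gamma w_{j,z}F_j(z)^2/64=2\varepsilon_j>d$, which proves the claim.

Take expectations in (16) and add (15). The left side of (14) is at most $\varepsilon(1+\ell/2)$, which is less than $v$. ■

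**Lemma 6.2** *An admissible plan exists at every positive probability vector $q$.*

**Proof.** The set $\mathcal C$ is a polytope. Indeed, by (6) it is defined by $0\le J\le1$ and the finitely many inequalities $J(r)\le\sum_i\alpha_iJ(r^i)$, where $r=\sum_i\alpha_ir^i$ is a convex combination of affinely independent feasible states. Since (13) is affine in $J$, we need only consider the vertices of $\mathcal C$.

Use the variables $p(r)$ and $x^{r,y}(\theta)=p(r)q^{r,y}(\theta)$. In these variables the plans form a convex set. Each $h_{J,\theta}$ is a finite convex function on this set, because $(p,x)\mapsto p\log(p/x)$ is convex.

We use the following theorem of the alternative [24]. Given finitely many real convex functions on a convex set, either they are all less than $v$ at some point, or some convex combination of them is at least $v$ everywhere. It therefore suffices to fix a finitely supported law for $(\theta,J)$ and find a plan with $E\,h_{J,\theta}<v$.

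Put $G=E[J\mid\theta]\in\mathcal C$. Then $\bar G=E[J]$ and $E\,G(\theta)=E\,J(\theta)$. For a given $r$, let $Y$ be a Bernoulli variable with conditional mean $J(r)$. Let $b^{r,y}$ be the conditional law of $\theta$ given $Y=y$, chosen arbitrarily if that event is null. Writing $D$ for relative entropy and $I$ for mutual information,

$$E\log\frac{b^{r,Y}(\theta)}{q(\theta)}=I(\theta;Y)+D\big(\operatorname{law}(\theta)\,\|\,q\big)\ge2E\big(G(r)-\bar G(r)\big)^2. \tag{17}$$

The last step is Pinsker's inequality, applied to the laws of $Y$ with and without conditioning on $\theta$.

Take $p$ from Lemma 6.1, and mix it with the uniform law using a weight $\xi\in(0,1)$. Set $q^{r,y}=(1-\xi)b^{r,y}+\xi q$. This is a plan, and replacing $b^{r,y}$ by $q^{r,y}$ lowers the left side of (17) by at most $-\log(1-\xi)$. By (14) and (17), $E\,h_{J,\theta}<v$ when $\xi$ is small enough. ■

**Theorem 6.1 (Regret)** *Assume (C1)–(C3), and let $T\ge2$ and $S\ge1$. There is a policy that uses only feasible states and satisfies*

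$$R_T(u)\le(C\log2N)^{3N/2}\sqrt{ST}\,\log T$$

*for every fixed sequence $u\in A_d^T$ with at most $S$ constant stretches. Here $C$ is an absolute constant.*

**Proof.** The case $\varepsilon>1$ was settled above, so we use the algorithm. By (12), we may replace $u$ by a sequence $\theta_1,\dots,\theta_T$ in $\Theta$ that is constant on the same stretches, at a total additional cost of at most 1.

Given the past, $J_t$ and $r_t$, the bit $Y_t$ has mean $J_t(r_t)$ by (C3). Admissibility therefore gives

$$E\big[J_t(r_t)-J_t(\theta_t)\big]\le v+\gamma\,E\log\frac{q_t^+(\theta_t)}{q_t(\theta_t)}. \tag{18}$$

For every $\theta$ and $t$, the update ensures that $q_t(\theta)\ge1/(T|\Theta|)$ and $q_t^+(\theta)\le q_{t+1}(\theta)/(1-1/T)$. On a stretch $t_1\le t\le t_2$ with $\theta_t=\theta$, the logarithms thus telescope:

$$\sum_{t=t_1}^{t_2}\log\frac{q_t^+(\theta)}{q_t(\theta)}\le\log(T|\Theta|)+\frac{t_2-t_1}{T-1}.$$

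Summing (18) and using $|\Theta|\le(40\kappa T)^N$, we obtain

$$\begin{aligned}R_T(u)&\le1+Tv+\gamma\big(S\log(T|\Theta|)+1\big)\\&\le\sqrt{MST}\,\Big[3+\log_2T+128\big(1+\log T+N\log(40\kappa T)\big)\Big].\end{aligned}$$

Since $M=(2000\kappa)^N$ and $\kappa=O(\log^3 2N)$, this has the stated form. ■

Taking $S=1$ gives (3). It also gives a guarantee for the original problem.

**Corollary 6.1** *Assume (C1)–(C3) with $J_t\equiv J_d$. Run the policy with $S=1$, and let $\hat r$ be the state used in a uniformly chosen period. Then*

$$E\,J_d(\hat r)-\min_{r\in A_d}J_d(r)\le(C\log2N)^{3N/2}\,\frac{\log T}{\sqrt T}.$$

Thus, for fixed $N$, problem (2) is solved to expected accuracy $\delta$ from $O(\delta^{-2}\log^2(2/\delta))$ observations, uniformly over all feasible sets satisfying (C1).

## 7 Lower bounds and limitations

Neither the rate $\sqrt T$ nor the exponential dependence on $N$ can be removed. This holds for stationary costs and the simplest constraint.

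**Theorem 7.1** *Let $A_d$ be given by (1), with $N\ge2$ and $K\ge m=\lfloor N/2\rfloor$. Put $B=\binom Nm$, and let $T\ge BK^4/2$. For every policy there is a fixed cost in $\mathcal C$, with Bernoulli observations, for which the regret against the best state is at least*

$$\frac{\sqrt{BT}}{23}\ \ge\ \frac{2^{N/2}\sqrt T}{23\sqrt{N+1}}.$$

**Proof.** We embed the standard multi-armed bandit construction [25]. Let $c=(K-m,0,\dots,0)$. On $A_d$, define

$$\psi(r)=\|r-c\|_2^2-m=\sum_i(r_i-c_i)(r_i-c_i-1).$$

Then $0\le\psi\le2K^2$, and $\psi$ vanishes on the set $W=A_d\cap(c+\{0,1\}^N)$, which has $B$ elements. Put

$$J^0=\frac12+\frac{\psi}{8K^2},\qquad\Delta=\sqrt{\frac B{32T}}\le\frac1{4K^2}.$$

For $w\in W$, let $J^w$ agree with $J^0$ except that $J^w(w)=\frac12-\Delta$.

Each $J^w$ belongs to $\mathcal C$. To see this, take a feasible $r\ne w$. The tangent plane of the quadratic $J^0$ at $r$, evaluated at $w$, lies below $J^0(w)$ by $\|r-w\|_2^2/(8K^2)\ge\Delta$. The maximum of these tangent planes and the constant $\frac12-\Delta$ is therefore a convex extension of $J^w$.

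Let $T_w$ count the periods spent at $w$, and choose $w\in W$ with $E_0T_w\le T/B$. The relative entropy between Bernoulli laws with means $\frac12$ and $\frac12-\Delta$ is at most $4\Delta^2$. By the chain rule, the relative entropy between the histories under $J^0$ and $J^w$ is at most $4\Delta^2T/B=1/8$. Pinsker's inequality gives

$$E_wT_w\le T/B+T/4\le3T/4.$$

Under $J^w$, every state other than $w$ has excess cost at least $\Delta$. The regret is therefore at least $\Delta T/4\ge\sqrt{BT}/23$. Finally, $B\ge2^N/(N+1)$. ■

**Remark.** Condition (C1) cannot simply be dropped, even for $N=2$. The points $(j,j^2)$, $j=1,\dots,K$, are in convex position, so every function on them is convex in our sense. On this feasible set the regret is of order at least $\sqrt{KT}$ for $T\ge K$ [25].

## 8 Conclusions

For bounded convex costs with bounded unbiased observations, on-line optimization over integer states attains regret $\sqrt T\log T$, up to a factor depending only on the number of variables. It is enough that the feasible set consist of the integer points of a bounded convex set. The neighbor condition and the sign condition of [1] are not needed, and neither is stationarity. The construction tests the cost near a level set of the surrogate whose size is matched to the lattice, and passes to lower-dimensional slices where the lattice is too coarse.

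Two questions remain. First, the best dimension factor lies between $2^{N/2}$, up to a polynomial, and $2^{O(N\log\log N)}$. The only superexponential loss in our proof is the constant of Theorem 3.1, and we do not know whether $2^{O(N)}$ is attainable. Second, selecting a plan requires a convex program whose size depends on $|A_d|$. We have not shown that the same regret can be achieved in time polynomial in $T$ and $\log K$ for fixed $N$.

## References

[1] K. Gokbayrak and C. G. Cassandras, "An on-line 'surrogate problem' methodology for stochastic discrete resource allocation problems." Journal version in *J. Optimization Theory and Applications*, vol. 108, 2001.

[2] P. Favati and F. Tardella, "Convexity in nonlinear integer programming," *Ricerca Operativa*, vol. 53, 1990.

[3] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.

[4] E. Lim, "Stochastic approximation over multidimensional discrete sets with applications to inventory systems and admission control of queueing networks," *ACM Trans. Modeling and Computer Simulation*, vol. 22, 2012.

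[5] H. Zhang, Z. Zheng, and J. Lavaei, "Gradient-based algorithms for convex discrete optimization via simulation," *Operations Research*, vol. 71, 2023.

[6] T. Oki and S. Sakaue, "No-regret M♮-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting," arXiv:2405.12439.

[7] S. I. Veselov, D. V. Gribanov, N. Yu. Zolotykh, and A. Yu. Chirkov, "A polynomial algorithm for minimizing discrete convic functions in fixed dimension," *Discrete Applied Mathematics*, vol. 283, 2020.

[8] C. Ari and R. Hildebrand, "Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization," arXiv:2609.17889, 2026.

[9] H. Cheng, Y. Zheng, M. Molinaro, and A. Basu, "Sample complexity of stochastic optimization with integer variables," arXiv:2605.07239, 2026.

[10] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, "Stochastic convex optimization with bandit feedback," *SIAM J. Optimization*, vol. 23, 2013.

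[11] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: √T regret in one dimension," *Proc. COLT*, 2015.

[12] S. Bubeck and R. Eldan, "Multi-scale exploration of convex functions and bandit convex optimization," *Proc. COLT*, 2016.

[13] T. Lattimore, "Improved regret for zeroth-order adversarial bandit convex optimisation," *Mathematical Statistics and Learning*, vol. 2, 2020.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] H. W. Lenstra, "Integer programming with a fixed number of variables," *Mathematics of Operations Research*, vol. 8, 1983.

[16] R. Kannan and L. Lovász, "Covering minima and lattice-point-free convex bodies," *Annals of Mathematics*, vol. 128, 1988.

[17] D. Dadush, *Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation*. PhD thesis, Georgia Institute of Technology, 2012.

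[18] V. Reis and T. Rothvoss, "The subspace flatness conjecture and faster integer programming," *Proc. FOCS*, 2023.

[19] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Machine Learning Research*, vol. 17, 2016.

[20] T. Lattimore and A. György, "Mirror descent and the information ratio," *Proc. COLT*, 2021.

[21] Y. Xu and A. Zeevi, "Bayesian design principles for frequentist sequential learning," *Proc. ICML*, 2023.

[22] C. A. Rogers and G. C. Shephard, "The difference body of a convex body," *Archiv der Mathematik*, vol. 8, 1957.

[23] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[24] K. Fan, I. Glicksberg, and A. J. Hoffman, "Systems of inequalities involving convex functions," *Proc. American Mathematical Society*, vol. 8, 1957.

[25] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, vol. 32, 2002.
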